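# Universal Dynamics and Exponential Learning Barriers in Consensus Networks with Weak Skewed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ scalar agents that attract each other over an undirected weighted graph and are driven by bounded, independent, zero-mean noise. Without noise, such networks always reach consensus. We assume that the pairwise force is smooth, Lipschitz and nonlinear to some finite order at the origin, and that the noise is weak and has a nonzero third moment. If the force decreases somewhere, the networks are universal. For every continuous vector field that points into a ball, there are graphs and initial states for which groups of agents follow the field, up to any prescribed velocity error, for $e^{cn}$ steps with high probability. In particular, mixing can be exponentially slow. If instead the slope of the force has a positive lower bound, we construct networks that mix in $O(\log n)$ steps but have an exponentially small coercivity constant. On them, no estimator can distinguish the coupling from a fixed nearby one using a stationary trajectory of length $e^{cn}$. In both constructions the spectral gap is bounded below independently of $n$.

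## I. Introduction

Networks in which every agent moves toward its neighbors are basic models of flocking, opinion formation and distributed averaging [2], [3]. If the interaction is attractive and reciprocal and the time step is small, the noise-free agents converge to their average. If the interaction is also linear, zero-mean noise only produces centered fluctuations around that average [4]. Nonlinear networks in continuous time with Brownian noise behave similarly. They are reversible, and Sellke [5] showed that for a broad class of attractive forces their Gibbs measures are dominated by mixtures of centered Gaussian fields.

This picture suggests that a single experiment should reveal both the steady state and the interaction law. Amini, Sun and Motee [1] developed this idea for discrete-time networks with bounded noise. They derive geometric ergodicity from a contraction assumption, and a learning rate of order $(\log T/T)^{1/4}$ from a coercivity assumption. Their motivation is the curse of dimensionality, but they leave open how the ergodicity and coercivity constants depend on the number of agents.

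The available evidence is favorable. For all-to-all interactions, single-trajectory rates are known in the linear case [6], and coercivity is known for several nonlinear families [7], [8]. Under exchangeability and conditional independence, the coercivity constant decays at most polynomially in $n$ [9]. Coercivity conditions also underlie the learning theory on weighted graphs [10].

We show that the picture fails for every nonconstant analytic coupling in two large classes, once the noise is weak and skewed. The skewness may be arbitrarily small.

1. If the force is not monotone, then by choosing only the graph and the initial state we can make the network follow any differential equation that points into a ball, for an exponentially long time (Theorem 1). This covers the Cucker–Smale couplings with exponent above $1/2$.
2. If the force is strongly monotone, a uniform spectral gap gives logarithmic mixing time. Nevertheless, there are graphs on which every estimator needs an exponentially long stationary trajectory (Theorem 2).

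The closest earlier results on dynamics are of three kinds. Noise can create oscillations in mean-field systems with suitable drifts [11], [12]. Diffusive coupling can create chaos among stable units with multidimensional internal dynamics [13]. Arbitrary vector fields can be realized in competitive systems [14] and in gene networks with signed interactions [15]. Our agents have no internal dynamics, all interactions are attractive and symmetric, and the coupling function is given in advance. Phase coexistence at equilibrium is known for particular nonmonotone attractive forces [16]. We know of no earlier universality theorem or exponential learning lower bound for these networks.

The proofs use several known ideas: the rectification of asymmetric noise by a nonlinearity [17], the slow motion of tight noisy clusters [12], the realization of vector fields on slow manifolds [15], and the stepwise enlargement of a closed class of effective energies [18]. The new steps are two small subgraphs, which turn noise into a constant offset and into a nonreciprocal force, and the proof that these generate all dynamics.

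*Mathematical Notations:* The vector of ones is $\mathbf 1$, and $x_\perp$ is the projection of $x$ onto $\Delta^\perp=\mathbf 1^\perp$. We write $\mathcal W$ for the Wasserstein distance of order one, and $a\asymp b$ if $a/b$ lies between two positive constants. Smooth convergence means uniform convergence of all derivatives on compact sets.

## II. Problem Statement

We consider the networks of [1] with scalar states,

$$
x^i_{t+1}=x^i_t+h\sum_{j=1}^n k_{ij}\,g(x^j_t-x^i_t)+h\omega w^i_t,\qquad g(r)=r\phi(|r|). \tag{1}
$$

Here $h>0$ is the sampling time, $\phi$ is the coupling function, $g$ is the force, and $\omega$ is the noise amplitude. The projection $x_{t,\perp}$ is a Markov chain, whose $t$-step kernel we denote by $\mathbb P^t$.

Given an invariant measure $\pi$ of this chain, let $\rho$ be the law of $|x^i-x^j|$ when $x\sim\pi$ and $\{i,j\}$ is uniform among the $N_e$ edges. For a candidate coupling $\psi$, put $F_\psi(x)_i=\sum_jk_{ij}\psi(|x^j-x^i|)(x^j-x^i)$. The learning norm and the coercivity constant of a hypothesis space $\mathcal H$ are defined in [1] by

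$$
\|\psi\|_\rho^2=\int |r\psi(r)|^2\rho(dr),\qquad 
c_{\mathcal H}=\frac1{N_e}\inf_{\psi\in\mathcal H,\ \|\psi\|_\rho>0}\frac{\mathbb E_\pi\|F_\psi(x)\|^2}{\|\psi\|_\rho^2}. \tag{2}
$$

The *problem* is to decide whether good connectivity prevents the mixing time, and the trajectory length needed for learning, from growing rapidly with $n$. More broadly, we ask which behaviors a single trajectory of (1) can display.

## III. Properties of the Dynamical Network

The following assumptions hold throughout.

**Assumption 1.** The function $\phi$ is positive on $[0,\infty)$, the force $g$ is smooth on $\mathbb R$, and $S_1=\sup|g'|<\infty$.

**Assumption 2.** The weights satisfy $k_{ij}=k_{ji}\ge0$, the graph is connected, and $hS_1\max_i\sum_jk_{ij}\le1/2$.

**Assumption 3.** The $w^i_t$ are independent copies of a random variable $w$ with $|w|\le1$, $\mathbb Ew=0$, and a density of bounded variation.

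Let $\lambda$ be the smallest nonzero eigenvalue of the Laplacian with weights $k_{ij}$.

**Definition 1.** A *uniform family* is a sequence of graphs that satisfy Assumption 2, with $n\to\infty$ and $\inf\lambda>0$. The noise is *skewed* if $\mathbb Ew^3\ne0$. The coupling is *nonflat* if $g^{(p)}(0)\neq0$ for some $p\ge3$.

If $g$ is analytic and $\phi$ is not constant, then $\phi$ is nonflat.

**Example 1.** Let $\phi(r)=\phi_0+\Gamma(1+r^2)^{-\eta}$, with $\Gamma,\eta>0$ and $\phi_0\ge0$. This coupling is nonflat, and $\phi_0=0$ gives the Cucker–Smale function [2]. If $\eta>1/2$ and $\phi_0$ is zero or small, then $g'$ takes negative values. If $\eta\le1/2$ and $\phi_0>0$, then $\inf g'>0$.

The next two facts are standard.

**Proposition 1.** *If $\omega=0$ and $\max_{i,j}|x_0^i-x_0^j|\le R_0$, then*
$$\|x_{t,\perp}\|\le\Big(1-h\lambda\min_{[0,R_0]}\phi\Big)^t\|x_{0,\perp}\|.$$

**Proposition 2.** *Suppose that $g'\ge\mu>0$ and $\omega>0$. On a uniform family, each chain has a unique invariant measure $\pi$. There are $C$ and $q<1$, independent of $n$, such that*

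$$
\|\mathbb P^t(x,\cdot)-\pi\|_{TV}\le Cq^t\sqrt n\,(\|x\|+\sqrt n),\qquad x\in\Delta^\perp. \tag{3}
$$

## IV. Universality and Slow Mixing of the Network

Our first result shows that weak noise can sustain arbitrary collective motion in a network that would otherwise contract to consensus.

**Theorem 1.** *Fix $h$, a skewed noise law, and a nonflat coupling with $g'(r)<0$ for some $r$. There are $\omega_0,C_0>0$ with the following property.*

*Let $0<\omega\le\omega_0$, $\delta>0$ and $m\ge1$. Let $B\subset\mathbb R^m$ be a closed ball centered at the origin, and let $f:B\to\mathbb R^m$ be continuous, with $\langle f(u),u\rangle<0$ on $\partial B$. Then there are $\tau\in(0,\delta)$, $c>0$ and a uniform family such that the following hold.*

*(i) Each graph has disjoint groups $I_0,\dots,I_m$ of equal size, which together contain at least $(1-\delta)n$ agents.*

*(ii) Let $u_t\in\mathbb R^m$ list the averages of $x_t$ over $I_1,\dots,I_m$, minus its average over $I_0$. Every $u_0\in B$ is attained by an initial state of diameter at most $1/c$ from which, with probability at least $1-e^{-cn}$,*

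$$
u_t\in B,\qquad \Big\|\frac{u_{t+1}-u_t}{\tau}-f(u_t)\Big\|\le\delta\qquad\text{for all }t\le e^{cn}. \tag{4}
$$

*(iii) On the same event and at the same times, every agent of each group is within $C_0\omega$ of its group average.*

Inequality (4) says that $u_t$ is an Euler scheme for $\dot u=f(u)$ with velocity error at most $\delta$. If $f$ is Lipschitz, Gronwall's inequality shows that on every window of bounded length in the time $\tau t$, it stays within $O(\delta)$ of a solution.

Space is not rescaled. For example, the agents can trace a translate of the Lorenz system at its full size, however small $\omega$ is. With the noise switched off, the same initial states converge to consensus at a rate independent of $n$, by Proposition 1.

**Corollary 1.** *Under the hypotheses of Theorem 1, for each $0<\omega\le\omega_0$ there are $c>0$, a uniform family, and states $x,x'$ of diameter at most $1/c$ such that*
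$$\|\mathbb P^t(x,\cdot)-\mathbb P^t(x',\cdot)\|_{TV}\ge1-2e^{-cn}\qquad\text{for all }t\le e^{cn}.$$

**Remark 1.** For nonflat couplings and weak skewed noise, the sign of $\inf g'$ therefore separates logarithmic mixing on all uniform families from exponentially slow mixing on some. We do not treat the case $\inf g'=0$. If $\inf\phi>0$, the networks of Corollary 1 satisfy the contraction assumption of [1] with factor $\zeta\le1-h\lambda\inf\phi$, uniformly in $n$. Hence no mixing bound polynomial in $n$ follows from that assumption.

## V. Limits of Learning

Fast mixing does not rescue learning. Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$, supported in $[-3,3]$, with

$$\chi=0\text{ on }[0,\tfrac14],\qquad \chi=-1\text{ on }[\tfrac34,\tfrac54],\qquad \chi=1\text{ on }[\tfrac74,\tfrac94],$$

and put $\psi_0(r)=\chi(r)/r$.

**Theorem 2.** *Fix $h$, a skewed noise law, and a nonflat coupling $\phi$ with $g'\ge\mu>0$. Let $\tilde\phi=\phi+\sigma\psi_0$, where $0<\sigma\le\mu/(2\|\chi'\|_\infty)$. For every sufficiently small $\omega>0$, there are $c>0$ and a uniform family such that the following hold.*

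*(i) The mixing bound (3) holds for both $\phi$ and $\tilde\phi$.*

*(ii) Under $\phi$, every hypothesis space that contains a nonzero multiple of $\psi_0$ has $c_{\mathcal H}\le e^{-cn}$.*

*(iii) Let $T\le e^{cn}$, and let $\hat\phi_T$ be any estimator based on $x_0,\dots,x_T$, where $x_0$ is drawn from the invariant measure. The estimator may know the graph and the noise law. Then*

$$
\max_{\psi\in\{\phi,\tilde\phi\}}\mathbb E_\psi\|\hat\phi_T-\psi\|^2_{\rho_\psi}\ge\frac{\sigma^2}{10}, \tag{5}
$$

*where $\rho_\psi$ is the stationary distance distribution under $\psi$.*

The two couplings do not depend on $n$, and they differ at distances that most edges take at almost every step. The obstruction is that their difference produces forces that cancel at every agent.

**Remark 2.** Restarts from chosen initial states remove the barrier. On any uniform family, place a set $I$ of $\lfloor n/2\rfloor$ agents at $0$ and all others at $r$. The total weight leaving $I$ is at least $\lambda|I|/2$. The average increment over $I$ in one step therefore determines $g(r)$ with standard deviation $O(n^{-1/2})$. With $r=1$, this single step distinguishes $\phi$ from $\tilde\phi$ with probability tending to one.

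## VI. Construction Procedure

Rescaling $k_{ij}$, $g$ and $\omega$ without changing the trajectories, we assume in the constructions that $h=1$ and $g'(0)=1$. Put $\theta=1/(8S_1)$. Choose $r_0>0$ with $|g'-1|\le1/4$ on $[-2r_0,2r_0]$, and assume that $4\omega/\theta\le r_0$.

### A. Hubs, Links and Probes

A *hub* will be a large complete graph with total weight about $\theta$ per agent. Its shape is governed by the following map. For a centered random variable $X$ with $|X|\le r_0$ and an independent copy $X'$, let

$$SX=X+\theta\,\mathbb E[g(X'-X)\mid X]=(1-\theta)X+\theta\,\mathbb E[g_1(X'-X)\mid X],$$

where $g_1(r)=g(r)-r$. Since $g_1$ is odd and $\frac14$-Lipschitz on $[-2r_0,2r_0]$, the variable $SX$ is centered and

$$
\|SX\|_\infty\le(1-\tfrac\theta2)\|X\|_\infty,\qquad \mathbb E|SX-S\tilde X|\le(1-\tfrac\theta2)\mathbb E|X-\tilde X|. \tag{6}
$$

Hence there is a unique centered law on $[-r_0,r_0]$ with $\xi\overset{d}{=}S\xi+\omega w$, and $|\xi|\le2\omega/\theta$. Iterating this relation and using $g_1(r)=O(r^3)$ gives, with a uniform error,

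$$\xi=\omega\xi^0+O(\omega^3),\qquad \xi^0=\sum_{t\ge0}(1-\theta)^tw_t.$$

Let $V(r)=\int_0^rg$. A *link* between hubs at positions $u_a,u_b$ has potential $W(u_b-u_a)$, where $W(r)=\mathbb EV(r+\xi'-\xi)$ and $\xi'$ is an independent copy of $\xi$. Its force is minus the gradient of this potential. The function $W$ is even, and $W'\to g$ smoothly as $\omega\to0$.

A *probe* consists of one or two agents with positions $z$. Agent $i$ is attached to hub $a$ with weight $c_{ia}\ge0$. If there are two agents, they are joined with weight $c_*$. Each agent is attached to some hub and has total weight at most $2\theta$. Define

$$
U(z,u)=\sum_{i,a}c_{ia}\mathbb EV(u_a+\xi-z_i)+c_*V(z_2-z_1),\qquad T_u(z)=z-\nabla_zU(z,u), \tag{7}
$$

omitting the last term of $U$ for a single agent. We require a base point $(z^0,u^0)$ at which, for $\omega=0$, we have $\nabla_zU=0$ and $0\prec\nabla_z^2U\prec I$.

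Measure positions from the first hub of the probe. By continuity, there are $q<1$, a closed ball $D$ about $z^0$ of radius at most $1/10$, and a neighborhood $\Omega$ of $u^0$ with the following property. For small $\omega$ and $u\in\Omega$, the map $T_u$ is $q$-Lipschitz on $D$, and $T_u(z)+\omega w$ lies in a fixed smaller concentric ball for all $z\in D$ and all noise values.

The recursion $z_{t+1}=T_u(z_t)+\omega w_t$ thus has a unique stationary solution $Z(u)$ in $D$. Theorem 4, applied to bounded functions of the past noise, shows that $u\mapsto Z(u)\in L^\infty$ is smooth. The force of the probe on hub $a$ is

$$
-\mathbb E\big[(\partial_{u_a}U)(Z(u),u)\big]. \tag{8}
$$

Stationarity gives $\mathbb E\nabla_zU(Z(u),u)=0$. Since $U$ is translation invariant, the forces (8) sum to zero.

A *circuit* is a finite set of hubs, links and probes, in which every link and probe has a real multiplicity $\varrho>0$. Its force $J(u)$ is the sum of their forces, weighted by multiplicity. It is defined wherever all its probes are, and $\sum_aJ_a=0$. Configurations $u$ are taken modulo translation. A circuit is *connected* if its links connect all hubs.

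### B. From Circuits to Networks

Given a circuit, integer masses $M_a\ge1$, $\epsilon>0$ and an integer $N$, build a graph as follows.

- Hub $a$ becomes a complete graph $I_a$ on $n_a=M_aN$ agents, with weights $\theta/n_a$.
- A link of multiplicity $\varrho$ adds weight $\epsilon\varrho N/(n_an_b)$ to every pair in $I_a\times I_b$.
- A probe of multiplicity $\varrho$ is copied $\lceil\epsilon\varrho N\rceil$ times. Agent $i$ of each copy is joined to every agent of $I_a$ with weight $c_{ia}/n_a$.

Let $u_{a,t}$ be the average of $x_t$ over $I_a$.

**Proposition 3.** *Fix a small $\omega>0$, a connected circuit, its masses, and a compact set $Q$ in its domain. There is $C$ such that, for every sufficiently small $\epsilon$, the graphs with $N$ large form a uniform family with weighted degrees at most $2\theta$, and the following holds for some $c>0$.*

*Every $u_0\in Q$ is attained by an initial state from which, with probability at least $1-e^{-cN}$, every time $t\le e^{cN}$ with $u_0,\dots,u_t\in Q$ satisfies*

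$$
|M_a(u_{a,t+1}-u_{a,t})-\epsilon J_a(u_t)|\le C\epsilon^2\quad\text{for all }a. \tag{9}
$$

*At these times, the agents of $I_a$ are within $4\omega/\theta$ of $u_{a,t}$, and every probe copy lies in its ball $D$.*

### C. Two Elements Powered by Noise

In the next two lemmas, $\phi$ is nonflat, the noise is skewed, and $\omega>0$ is sufficiently small. The force of a probe with two hubs always derives from a potential $\Pi(u_1-u_0)$.

**Lemma 1.** *There is a probe with two hubs, called a cell, with $\Pi'(0)\ne0$. Consequently, for every real $e$ sufficiently close to zero, a link and a suitably weighted and oriented cell have a total potential $\Psi_e$ with $\Psi_e'(e)=0$ and $\Psi_e''(e)>0$.*

This element holds two hubs a distance $e$ apart, like a battery in an electrical circuit. Links and cells produce only gradient forces, so oscillations require a second element.

**Lemma 2.** *There is a probe with five hubs whose force $J^*$ is not a gradient. More precisely, the one-form $\alpha=\sum_aJ_a^*\,du_a$ has $d\alpha\ne0$ at some point.*

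### D. Synthesis of Vector Fields

Split the hubs into *terminals*, with positions $u$, and *internal hubs*, with positions $y$. Potentials are translation invariant and are taken modulo constants, so we may place one terminal at the origin. If $Y$ is smooth and

$$
\nabla_yH=0,\qquad\nabla_y^2H\succ0\qquad\text{at the points }(u,Y(u)), \tag{10}
$$

we call $H(u,Y(u))$ a *reduction* of the potential $H$. A smooth function on an open set is *realizable* if it is a smooth limit of reductions of potentials of circuits made of links and cells. In all such limits, the domains need only contain each compact subset eventually.

**Proposition 4.** *Under the hypotheses of Theorem 1, for all sufficiently small $\omega>0$, every smooth function on every $\mathbb R^m$ is realizable with $m+1$ terminals.*

**Proposition 5.** *Under the same hypotheses and for all sufficiently small $\omega>0$, the following holds. For every closed ball $B\subset\mathbb R^m$, continuous $f:B\to\mathbb R^m$ and $\delta>0$, there are a connected circuit with terminals $0,\dots,m$ and a smooth map $Y$ defined near $B$ such that, with terminal $0$ at the origin,*

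$$
J_y=0,\qquad \partial_yJ_y+(\partial_yJ_y)^T\prec0,\qquad\|J_u-f(u)\|\le\delta \tag{11}
$$

*at $(u,Y(u))$ for all $u\in B$. Here $J_u$ and $J_y$ are the forces on terminals $1,\dots,m$ and on the internal hubs.*

## VII. Conclusions

Attraction, reciprocity and a uniform spectral gap do not make a noisy consensus network simple. For nonflat couplings and weak skewed noise, nonmonotone forces allow arbitrary collective dynamics. Strongly monotone forces give fast mixing, but still allow exponential barriers to learning from a stationary trajectory. Learning guarantees that are polynomial in $n$ therefore need further assumptions on the graph, the noise or the experiment.

Our graphs are dense and weighted, and they are designed for the given coupling and noise. Their spectral gap and the constant $c$ are independent of $n$, but depend on $\omega$ and the other data and may be very small. Theorem 1 uses prepared initial states. The proofs do not cover symmetric noise, including the uniform noise simulated in [1].

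## Appendix A. Related Theorems

**Theorem 3** ([19]). *If $X_1,\dots,X_L$ are independent with values in $[-1,1]$, then $\mathbb P\{|L^{-1}\sum_i(X_i-\mathbb EX_i)|\ge s\}\le2e^{-Ls^2/2}$.*

**Theorem 4** ([20, Ch. 2]). *Let a map of the closure of an open subset of a Banach space into itself be a contraction, uniformly in a parameter. If it is jointly smooth in the point and the parameter, then its fixed point is a smooth function of the parameter.*

**Lemma 3.** *Fix a bounded subset of $\mathbb R$ or $\mathbb R^2$ and $s>0$. There are $C,c>0$ such that any independent $X_1,\dots,X_L$ in this set satisfy*
$$\mathbb P\Big\{\mathcal W\Big(\tfrac1L\textstyle\sum_i\delta_{X_i},\tfrac1L\sum_i\mathrm{Law}(X_i)\Big)>s\Big\}\le Ce^{-cL}.$$

*Proof.* Partition the set into finitely many pieces of diameter at most $s/2$. The distance is at most $s/2$ plus the diameter of the set times the total discrepancy between the masses of the pieces. Apply Theorem 3 to the indicator of each piece. ∎

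## Appendix B. Proofs

### Proof of Propositions 1 and 2

The noise-free map is $x\mapsto(I-hL_x)x$, where $L_x$ is the Laplacian with weights $k_{ij}\phi(|x^i-x^j|)$. Since $\phi\le S_1$, the matrix $I-hL_x$ is symmetric, stochastic and positive semidefinite. Thus the diameter does not increase, and comparison of the Laplacian quadratic forms proves Proposition 1.

If $g'\ge\mu$, the Jacobian of this map has the same form, with weights $k_{ij}g'(x^j-x^i)$. The map is therefore a contraction of $\Delta^\perp$ with some factor $q\in(0,1)$ that is uniform over the family. Iterating from the remote past gives a unique invariant measure, supported in $\|x\|\le h\omega\sqrt n/(1-q)$.

Couple a trajectory from $x$ with a stationary one by using the same noise for $t-1$ steps. Because the density of $w$ has bounded variation, shifting the last noise vector by $v$ changes its law by at most $C\|v\|_1\le C\sqrt n\|v\|$ in total variation. This proves (3). ∎

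### Proof of Proposition 3

Take $N\ge\epsilon^{-2}$. The constants $C$ below do not depend on $\epsilon$ or $N$. A hub agent has weighted degree at most $\theta+C\epsilon$, and a probe agent at most $2\theta$. This gives the degree bound and Assumption 2.

For $v\in\mathbb R^n$ with hub averages $\bar v_a$, Jensen's inequality bounds the Laplacian quadratic form below by

$$\theta\sum_a\sum_{i\in I_a}(v_i-\bar v_a)^2+\sum_{\text{links}}\epsilon\varrho N(\bar v_a-\bar v_b)^2+\sum_{\text{probe agents }i}\ \sum_ac_{ia}(v_i-\bar v_a)^2.$$

The links connect the hubs, and every probe agent is attached to a hub. So this expression dominates $\sum_i(v_i-\bar v_0)^2$ times a positive constant independent of $N$. The family is uniform.

Define two errors. Let $e_t$ be the largest distance $\mathcal W$ between the centered empirical law of a hub and the law of $\xi$. Let $e'_t$ be the largest distance $\mathcal W$ between the empirical law of the copies of a probe and the law of its $Z(u_t)$, with positions measured from its first hub.

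Call $t$ *regular* if $u_t\in Q$, the hub agents are within $4\omega/\theta$ of their averages, and the probe copies lie in their balls. For large $N$, uniformly in $u_0\in Q$, we can choose a regular initial state with $e_0,e_0'\le\epsilon$. To do so, approximate each law by an empirical law on its support, and recenter the hubs.

At a regular time all distances are bounded by $C$, and the new positions are conditionally independent. By Theorem 3 and Lemma 3, the following hold outside an event of conditional probability at most $e^{-c'N}$, where $c'$ depends on $\epsilon$:

- the average noise in each hub is at most $\epsilon^2$ in absolute value;
- the empirical law of the new positions of each hub, and of the copies of each probe, is within $\epsilon^2$ of its conditional mean.

Assume this. Internal forces cancel in a hub average. The remaining forces are integrals of $g$ against the empirical laws, and $g$ is Lipschitz. Hence

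$$
|M_a(u_{a,t+1}-u_{a,t})-\epsilon J_a(u_t)|\le C\epsilon(e_t+e_t'+\epsilon). \tag{12}
$$

In particular, the hub averages move by $O(\epsilon)$.

The centered position of a hub agent is updated by the map $S$ of the empirical law, plus $\omega w$, plus $O(\epsilon)$. By (6), its new absolute value is at most
$$(1-\theta/2)\,4\omega/\theta+\omega+C\epsilon\le4\omega/\theta.$$
A probe copy is updated by $z\mapsto T_{u_t}(z)+\omega w+O(e_t+\epsilon)$, so it stays in $D$ if $e_t+\epsilon$ is small. By (6), the contraction property of $T_u$, and the Lipschitz continuity of $Z$ near $Q$,

$$e_{t+1}\le(1-\theta/2)e_t+C\epsilon,\qquad e'_{t+1}\le qe'_t+C(e_t+\epsilon).$$

Induction gives $e_t+e_t'\le C\epsilon$, and regularity persists as long as $u_t\in Q$. Now (12) gives (9). A union bound over $t\le e^{c'N/3}$ completes the proof. ∎

### Proof of Lemma 1

Write $g(r)=r+\beta r^p+O(r^{p+2})$, where $p\ge3$ is odd and $\beta\ne0$. Let $s_k$ be the $k$-th cumulant of $w$, so that $s_2>0$ and $s_3\ne0$.

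The cell is the path from hub $0$ through agents $1$ and $2$ to hub $1$, with successive weights $2\kappa,\theta,\kappa$. Here $\kappa\in(0,\theta/2]$ will be chosen small. Its base point is the origin, where for $\omega=0$ the derivative of $T_u$ is

$$A=\begin{pmatrix}1-\theta-2\kappa&\theta\\ \theta&1-\theta-\kappa\end{pmatrix},\qquad 0\prec A\prec I.$$

Put both hubs at $0$. By stationarity, the mean tensions along the path are equal:

$$\Pi'(0)=2\kappa\,\mathbb Eg(Z_1-\xi)=\theta\,\mathbb Eg(Z_2-Z_1)=\kappa\,\mathbb Eg(\xi-Z_2),$$

where $\xi$ is independent of $Z$. Since $T_0(z)=Az+O(\|z\|^3+\omega^3)$, contraction gives $Z=\omega\zeta+O(\omega^3)$ uniformly, with $\zeta=\sum_{t\ge0}A^tw_t$. Divide the three identities by their weights and add them. The linear terms cancel, leaving

$$\Big(\frac1{2\kappa}+\frac1\theta+\frac1\kappa\Big)\Pi'(0)=\beta\omega^p\mathcal E+O(\omega^{p+2}),$$

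$$\mathcal E=\mathbb E(\zeta_1-\xi^0)^p-\mathbb E(\zeta_2-\xi^0)^p+\mathbb E(\zeta_2-\zeta_1)^p.$$

It suffices to find $\kappa$ with $\mathcal E\ne0$. Write $A^t=\left(\begin{smallmatrix}a_t&b_t\\b_t&d_t\end{smallmatrix}\right)$. For $t\ge1$ this matrix is positive definite and has positive entries. Since it commutes with $A$, we have $d_t-a_t=\kappa b_t/\theta$.

If $p=3$, then

$$\mathcal E=s_3\sum_t\big[a_t^3-d_t^3+(b_t-a_t)^3+(d_t-b_t)^3\big]=3s_3\sum_tb_t(a_t-d_t)(a_t+d_t-b_t).$$

The term $t=0$ of the last sum vanishes and all others are negative, so $\mathcal E\ne0$.

If $p\ge5$, let $\kappa\to0$. The eigenvalues of $A$ satisfy $1-\lambda_+\asymp\kappa$ and $\lambda_-\le1-2\theta$. Each of $a_t,b_t,d_t$ equals $(\frac12+O(\kappa))\lambda_+^t+O(\lambda_-^t)$. For $2\le k\le p$, it follows that the $k$-th cumulant of $\zeta_2-\zeta_1$ is $O(1)$. It also follows that the $k$-th cumulant of $\zeta_i-\xi^0$ is $s_k\Sigma_{k,i}$, where

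$$\Sigma_{k,i}\asymp\kappa^{-1},\qquad \Sigma_{k,2}-\Sigma_{k,1}=\sum_t(d_t^k-a_t^k)\asymp\kappa\sum_tb_td_t^{k-1}\asymp1.$$

Expand the first two moments in $\mathcal E$ as sums of products of cumulants, over partitions of $p$ points without singletons. A partition with $j$ blocks of sizes $k_1,\dots,k_j$ contributes $-s_{k_1}\cdots s_{k_j}$ times a positive quantity of order $\kappa^{1-j}$. The largest $j$ is $(p-1)/2\ge2$. It occurs exactly when one block is a triple and the others are pairs. These contributions all have the sign of $-s_3$, and they dominate all other terms. Thus $\mathcal E\ne0$ for small $\kappa$.

Finally, $W'(0)=0$ and $W''(0)>0$. For small $s\ge0$, the potential $W+s\Pi$ has a nondegenerate minimum at $-s\Pi'(0)/W''(0)+O(s^2)$, which depends continuously on $s$. Reversing the cell changes the sign of this point. Every small $e$ is therefore attained. ∎

### Proof of Lemma 2

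Choose $r_1$ with $g''(r_1)\ne0$. Also choose $r_2$ with $g'''(r_2)\ne g'''(0)g'(r_2)$. Such an $r_2$ exists, since otherwise $g(r)$ would be $r$, $\sinh(kr)/k$ or $\sin(kr)/k$. These are excluded by nonflatness, by $S_1<\infty$, and by $\phi>0$, respectively.

Attach one agent at $z^0=0$ to five hubs at $u^0=(0,r_1,-r_1,r_2,-r_2)$, with weights $(c_a)=(\theta,\kappa,\kappa,\kappa,\kappa)$. For small $\kappa>0$ this is a valid base point.

Let $z_*(u)$ be the fixed point of $T_u$. Define functions of $u$ by $a=1-\partial_z^2U(z_*,u)\in(0,1)$ and $\gamma=\partial_z^3U(z_*,u)$. Then

$$\tilde U(x,u):=U(z_*(u)+x,u)=\tilde U(0,u)+\frac{1-a}2x^2+\frac\gamma6x^3+O(x^4).$$

This expansion may be differentiated in $u$, uniformly in small $\omega$. Let $X=Z(u)-z_*(u)$, which is $O(\omega)$ by contraction. Because $\mathbb E\partial_zU(Z,u)=0$, formula (8) gives

$$
-\alpha=\mathbb E\big[(d_u\tilde U)(X,u)\big]=d\tilde U(0,u)-\tfrac12\mathbb EX^2\,da+\tfrac16\mathbb EX^3\,d\gamma+O(\omega^4). \tag{13}
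$$

The stationary recursion is $X_{t+1}=aX_t-\frac\gamma2X_t^2+O(|X_t|^3)+\omega w_t$, with $w_t$ independent of $X_t$. Taking its first, third and second moments gives $\mathbb EX=O(\omega^2)$ and

$$(1-a^3)\mathbb EX^3=\omega^3s_3+O(\omega^4),\qquad(1-a^2)\mathbb EX^2=\omega^2s_2-a\gamma\,\mathbb EX^3+O(\omega^4).$$

The form $da/(1-a^2)$ is exact. Thus (13) equals an exact form plus $\omega^3s_3\vartheta+O(\omega^4)$, where

$$\vartheta=\frac{d\gamma}{6(1-a^3)}+\frac{a\gamma\,da}{2(1-a^2)(1-a^3)},\qquad d\vartheta=-\frac{a\;da\wedge d\gamma}{2(1+a)(1-a^3)^2}.$$

We claim that $da\wedge d\gamma\ne0$ at $u^0$ when $\omega=0$. On the hyperplane $\sum_jc_jg'(u_j^0)\,du_j=0$ we have $dz_*=0$, and therefore

$$da=-\sum_jc_jg''(u^0_j)\,du_j,\qquad d\gamma=-\sum_jc_jg'''(u^0_j)\,du_j.$$

So it suffices that $g',g'',g'''$ be linearly independent on the five points $u_j^0$. In a linear relation among them, comparing $r_1$ with $-r_1$ shows that the coefficient of $g''$ is zero. The points $0$ and $r_2$ then force the other two coefficients to vanish. This proves the claim.

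Fix a small disc through $u^0$ on which $\int d\vartheta\ne0$ for $\omega=0$. As $\omega\to0$, the integral of $\omega^{-3}\alpha$ around its boundary tends to $-s_3\int d\vartheta\neq0$. Stokes' theorem finishes the proof. ∎

### Proof of Proposition 4

Fix $\omega$ small enough for Lemma 1 and for the inequalities (14) below. A potential with two terminals is written as a function of their difference $r$.

*Step 0: closure rules.* The realizable class is closed under the following operations.

- **(R1)** Positive linear combinations, with the summands attached to any chosen terminals.
- **(R2)** Smooth limits.
- **(R3)** Reductions.

Rule (R1) is parallel connection of circuits, and (R2) follows by a diagonal argument. For (R3), the implicit function theorem shows that (10) persists on compact sets under smooth approximation of $H$, and that the reductions converge smoothly. A reduction of a reduction is again a reduction, because a symmetric matrix is positive definite when a diagonal block and its Schur complement are.

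Any class closed under (R1)–(R3) also obeys a substitution rule.

- **(R4)** Let $H(u,y)$ and $\Psi(u,y)$ belong to the class near the graph of a smooth map $\Phi$. Suppose that $\Psi$ is constant and satisfies (10) on this graph. Then $H(u,\Phi(u))$ belongs to the class.

Indeed, over a compact set, the reduction $R(u,s)$ of $\Psi+sH$ is smooth in $(u,s)$ for small $s$. The function $R(u,0)$ is constant, and $\partial_sR(u,0)=H(u,\Phi(u))$. Divide by $s$ and let $s\downarrow0$.

*Step 1: a generating set.* We show that a class closed under (R1)–(R3) that contains $\pm r,\pm r^2,\pm r^3$ and $r^4$ on $\mathbb R$ contains every smooth function on every $\mathbb R^m$.

By (R1) it contains all quadratic polynomials, since $u_a^2$ and $(u_a-u_b)^2$ span the quadratic forms. For a linear form $l$, rule (R4) with $\Psi=(y-l(u))^2$ gives $\pm l(u)^3$ and $l(u)^4$. Cubes of linear forms span the cubic forms, so the class contains all cubic polynomials. The reduction of $y^2-2y\,l(u)^2$ is $-l(u)^4$. Hence the class contains all quartic polynomials.

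In particular, it contains $(y-u_au_b)^2$. By (R4), we may then substitute $u_au_b$ for a variable. Induction on the degree gives every monomial with either sign. Polynomials are dense for smooth convergence, which proves the claim.

*Step 2: shifts and series connections.* By Lemma 1 and (R4) with $\Psi_e(y-u_1)$, if $H(r)$ is realizable on $\mathbb R$, then so is $H(r+e)$ for all small $e$. The allowed range of $e$ does not depend on $H$. By iteration, all translates of $H$ are realizable.

Next, suppose that $H$ is realizable on an open interval $\mathcal I$ and that $H''>0$ there. A path of $\ell$ copies has the reduction $\ell H(r/\ell)$. Thus $H(r/\ell)$ is realizable on $\ell\mathcal I$. We call this the *series rule*.

Modulo constants, $\ell^2W(r/\ell)\to W''(0)r^2/2$ and $(r\pm\ell)^2/(2\ell)\to\pm r$. Hence $r^2$ and $\pm r$ are realizable on $\mathbb R$.

*Step 3: all strictly convex functions of one variable.* Consider a component of $\{r>0:g'(r)<0\}$. Its left endpoint is a zero of $g'$. If $g'$ were concave on this component, the component would be unbounded and $g$ would tend to $-\infty$, contradicting $\phi>0$. So $g'<0<g'''$ on some interval, and $g''\ne0$ at some point $r_*$ of it. For small $\omega$,

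$$
W''(r_*)<0,\qquad W'''(r_*)\ne0,\qquad W''''(r_*)>0. \tag{14}
$$

Let $\mathcal T$ be the class of smooth limits of $H_\ell(\cdot/\ell)$, where the $H_\ell$ are realizable and $\ell\to\infty$ through all integers. The arguments of Step 0 show that $\mathcal T$ is closed under (R1)–(R3), since dilation commutes with sums and reductions. It contains $\pm r$ and $r^2$. By Step 2, the functions

$$A_1(r)=W(r_*+r)-W(r_*)-W'(r_*)r,\qquad A_2(r)=A_1(r)+\tfrac12|W''(r_*)|r^2$$

are realizable. By (14), the limits of

$$\ell^2A_1(r/\ell),\qquad\ell^3A_2(\pm r/\ell),\qquad\ell^4\big(A_2(r/\ell)+A_2(-r/\ell)\big)$$

show that $-r^2$, $\pm r^3$ and $r^4$ belong to $\mathcal T$. By Step 1, every smooth $H:\mathbb R\to\mathbb R$ belongs to $\mathcal T$.

Suppose that $H''>0$ on a compact interval $\mathcal I$, and let $H_\ell(\cdot/\ell)\to H$. For large $\ell$ we have $H_\ell''>0$ on $\mathcal I/\ell$. By the series rule, $H_\ell(\cdot/\ell)$ is realizable on the interior of $\mathcal I$. By (R2), so is $H$.

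*Step 4: removing convexity.* For large $\Lambda$, the function $-r^2-\Lambda W(r_*+r)$ has positive second derivative on some interval $[-s,s]$. Step 3 and (R1) show that $-r^2$ is realizable on $(-s,s)$.

To enlarge this interval, insert two internal hubs between the terminals. Let $t_1,t_2,t_3$ be the successive differences, so that $t_1+t_2+t_3=r$. The potential

$$\Psi=(t_1-t_2)^2+(t_2-t_3)^2=2t_1^2+4t_2^2+2t_3^2-(t_1+t_2)^2-(t_2+t_3)^2$$

is realizable near $t_1=t_2=t_3=r/3$ whenever $|r|<3s/2$. Rule (R4) with $H=-t_1^2$ gives $-r^2/9$ on this larger interval. By iteration, $-r^2$ is realizable on $\mathbb R$.

On a compact interval, every smooth function is a function with positive second derivative minus a multiple of $r^2$. So all smooth functions of one variable are realizable. A second application of Step 1 completes the proof. ∎

### Proof of Proposition 5

We may assume that $f$ is a polynomial. All estimates below hold on a slightly larger ball than $B$. By Lemma 2, there are $v^0,e_1,e_2\in\mathbb R^5$ with $d\alpha(v^0)(e_1,e_2)=1$. Taylor's formula shows that the pullback of $\alpha$ by $(t_1,t_2)\mapsto v^0+s(t_1e_1+t_2e_2)$ is the differential of a polynomial plus $s^2t_1\,dt_2+O(s^3)$.

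For $k=1,\dots,m$, put $\Phi_k(u)=v^0+s(f_k(u)e_1+u_ke_2)$. It follows that

$$
s^{-2}\sum_kD\Phi_k(u)^TJ^*(\Phi_k(u))=f(u)+\nabla H_0(u)+O(s), \tag{15}
$$

for a polynomial $H_0$ that depends on $s$. Fix $s$ so small that the values of the $\Phi_k$ lie in the domain of $J^*$ and the error is below $\delta/3$.

Introduce $5m$ hubs, with positions $v_1,\dots,v_m\in\mathbb R^5$. Attach the probe of Lemma 2 to each five-tuple with multiplicity $s^{-2}$, and add the potential

$$H(u,v)=H_0(u)+\frac\Lambda2\sum_k\|v_k-\Phi_k(u)\|^2.$$

The force on $v_k$ vanishes when $\Lambda(v_k-\Phi_k(u))=s^{-2}J^*(v_k)$. For large $\Lambda$, this equation has a smooth solution $v_k=\Phi_k(u)+O(1/\Lambda)$. At this solution, the symmetric part of the $v$-derivative of the force on $v$ is at most $-\Lambda I/2$. The force on $u$ is

$$-\nabla H_0(u)+s^{-2}\sum_kD\Phi_k(u)^TJ^*(v_k).$$

By (15), it is within $2\delta/3$ of $f(u)$ for large $\Lambda$.

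By Proposition 4, we may replace $H$ by a sufficiently close reduction of a circuit with further internal hubs $y'$. The implicit function theorem preserves the equilibrium in $v$, the negative definiteness, and an error strictly below $\delta$.

Put $y=(v,y')$. The five-hub probes do not touch $y'$. Hence the symmetric part of $-\partial_yJ_y$ has a positive definite $y'$ block, by (10). Its Schur complement is the positive definite matrix just obtained for $v$. This proves (11).

Finally, add links of sufficiently small multiplicity between all pairs of hubs. The circuit becomes connected, and (11) persists by the implicit function theorem. ∎

### Proof of Theorem 1

Decrease $\delta$ so that $\langle f(u),u\rangle\le-2\delta\|u\|$ in a shell adjacent to $\partial B$. Apply Proposition 5 to $(I+\mathbf 1\mathbf 1^T)^{-1}f$, with accuracy $\delta/(4m+4)$.

On the graph of $Y$, the force on terminal $0$ is $J_0=-\mathbf 1^TJ_u$. So $J_u-J_0\mathbf 1$ is within $\delta/4$ of $f$ there. By (11) and compactness, there are $s,\kappa>0$ such that the tube $Q=\{u\in B,\ \|y-Y(u)\|\le s\}$ lies in the domain of the circuit, and on $Q$,

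$$\|J_u-J_0\mathbf 1-f(u)\|\le\delta/2,\qquad\langle y-Y(u),J_y\rangle\le-\kappa\|y-Y(u)\|^2.$$

Give every terminal mass $M$ and every internal hub mass $1$. Apply Proposition 3, measure positions from hub $0$, and put $\tau=\epsilon/M$ and $v_t=y_t-Y(u_t)$. On the event of that proposition, as long as the state is in $Q$, (9) gives

$$u_{t+1}-u_t=\tau(J_u-J_0\mathbf 1)+O_M(\epsilon^2),$$

$$\|v_{t+1}\|^2\le(1-2\kappa\epsilon)\|v_t\|^2+C\epsilon/M+O_M(\epsilon^2),$$

where $C$ does not depend on $M$. Choose first $M$ large and then $\epsilon$ small. The first relation gives the inequality in (4), and the second gives $\|v_{t+1}\|\le s$.

If $u_t$ lies in the shell, then $\|u_{t+1}\|^2\le\|u_t\|^2-2\tau\delta\|u_t\|+O(\tau^2)\le\|u_t\|^2$. Otherwise one step is too short to cross the shell. In both cases $u_{t+1}\in B$. Starting from $(u_0,Y(u_0))$, the state therefore stays in $Q$ for all $t\le e^{cN}$.

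Since $n\asymp N$, this proves (ii) after decreasing $c$. The diameter bound and (iii) are part of Proposition 3. The number of agents outside the terminal hubs is at most $CN$, with $C$ independent of $M$. This gives (i) for large $M$. ∎

### Proof of Corollary 1

Take $m=1$, $B=[-2,2]$, $f(u)=u-u^3$ and $\delta=1/100$. Under (4), $u_t$ increases whenever it lies in $[1/2,3/4]$, and it always moves by less than $1/4$. Thus $u_0=1$ implies $u_t\ge1/2$ for all $t\le e^{cn}$. In the same way, $u_0=-1$ implies $u_t\le-1/2$. The event $\{u_t>0\}$ separates the two laws. ∎

### Proof of Theorem 2

*The circuit.* Take $\omega$ small enough for Lemma 1 and for $4\omega/\theta\le1/100$. Choose an integer $\ell\ge200$ so large that Lemma 1 applies to $e=2/\ell$. Join three hubs $0,1,2$ pairwise by links of multiplicity one. Also join hub $0$ to hub $2$ by a path of $\ell$ elements with potential $\Lambda\Psi_e$, through $\ell-1$ new hubs.

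Let all differences along the path equal $s$, and put $(u_0,u_1,u_2)=(0,\ell s/2,\ell s)$. This is an equilibrium if

$$\Lambda\Psi_e'(s)+W'(\ell s/2)+W'(\ell s)=0.$$

As $\Lambda\to\infty$, this equation has a solution $s\to e$. Fix a large $\Lambda$, and call the equilibrium $u^*$. Since $W''>0$ and $\Psi_e''(s)>0$, the Hessian at $u^*$ is the Laplacian of a connected graph with positive weights.

Give hubs $0,1,2$ mass $M$ and the other hubs mass $1$. There are $3M^2N^2$ edges between distinct groups among $I_0,I_1,I_2$, which we call *long*. They all have the same weight. There are at most $\frac32M^2N^2+O(MN^2)$ other edges. Fix $M$ so large that at least three fifths of the edges are long.

*Confinement.* Put $\|v\|_*^2=\min_{b\in\mathbb R}\sum_aM_a(v_a-b)^2$, and let $Q$ be a small ball about $u^*$ in this norm. On $Q$ we have $\langle u-u^*,J(u)\rangle\le-\kappa\|u-u^*\|_*^2$ for some $\kappa>0$. So (9) implies

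$$\|u_{t+1}-u^*\|_*^2\le(1-2\kappa\epsilon)\|u_t-u^*\|_*^2+C\epsilon^2,$$

and $Q$ is invariant for small $\epsilon$. Let $\mathcal A$ be the set of states in which

- $x^j-x^i\in[\frac34,\frac54]$ for $(i,j)$ in $I_0\times I_1$ or $I_1\times I_2$;
- $x^j-x^i\in[\frac74,\frac94]$ for $(i,j)\in I_0\times I_2$;
- every other edge has length at most $\frac14$.

Recall that the probe balls have radius at most $1/10$. Proposition 3 then gives $c_1>0$ and an initial state of bounded diameter whose trajectory stays in $\mathcal A$ for all $t\le e^{c_1n}$, with probability at least $1-e^{-c_1n}$.

*Cancellation.* On $\mathcal A$, the short edges contribute nothing to $F_{\psi_0}$. For an agent of $I_0$, $I_1$ or $I_2$, the long edges contribute a multiple of $\chi(1)+\chi(2)$, $\chi(-1)+\chi(1)$ or $\chi(-2)+\chi(-1)$, respectively. All three sums are zero. Hence

$$
F_{\psi_0}=0\quad\text{and}\quad F_{\tilde\phi}=F_\phi\qquad\text{on }\mathcal A. \tag{16}
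$$

*Conclusion.* We return to the original units. The force of $\tilde\phi$ has slope between $\mu/2$ and $3S_1/2$. Our graphs satisfy $hS_1\max_i\sum_jk_{ij}\le1/4$, so Proposition 2 applies to both couplings. This proves (i).

Run both networks from the initial state above with the same noise. By (16), they coincide up to time $e^{c_1n}$ with probability at least $1-e^{-c_1n}$. By (3), their projected laws at time $t=n$ are exponentially close to their invariant measures.

Now recenter at time $n$ and use the Markov property. For some $c_2>0$ and all large $n$, the two stationary trajectory laws of any length $T\le e^{c_2n}$ are within $e^{-c_2n}$ in total variation. Moreover, $\pi(\mathcal A^c)\le e^{-c_2n}$.

It follows that $\mathbb E_\pi\|F_{\psi_0}\|^2\le Cne^{-c_2n}$. Since $|\chi|=1$ on the long edges of any state in $\mathcal A$, it also follows that $\int\chi^2\,d(\rho_\phi\wedge\rho_{\tilde\phi})\ge1/2$ for large $n$. In particular $\|\psi_0\|_{\rho_\phi}^2\ge1/2$, and (2) gives (ii).

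For (iii) we use Le Cam's two-point argument. Every function $\hat\phi$ satisfies

$$\|\hat\phi-\phi\|_{\rho_\phi}^2+\|\hat\phi-\tilde\phi\|_{\rho_{\tilde\phi}}^2\ge\frac{\sigma^2}2\int\chi^2\,d(\rho_\phi\wedge\rho_{\tilde\phi})\ge\frac{\sigma^2}4.$$

Integrate this against the minimum of the two trajectory laws. The sum of the two risks is at least $(1-e^{-c_2n})\sigma^2/4$, which gives (5) for large $n$. Discarding finitely many graphs and decreasing $c$ completes the proof. ∎
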